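\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\nxt}{next}

\title{\textsc{Efficiency under Equal-Sized Bundles:}\\ Pareto Optimality Rules Out Every Constant Approximation of EFFX}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of $kn$ indivisible goods among $n$ agents with additive valuations, where every agent must get exactly $k$ goods. In this model, fairness is naturally measured through flips, that is, exchanges of one item for another. Mancho, Markakis and Protopapas showed that Pareto optimality can always be combined with a $1/2$-approximation of envy-freeness up to one flip. We ask whether a constant factor is also possible for envy-freeness up to \emph{any} flip (EFFX).

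Our main result is that it is not. For every $\gamma>0$ there is an instance, with $n$ and $k$ depending on $\gamma$, in which no Pareto optimal allocation is $\gamma$-EFFX. More precisely, when $k$ is unrestricted, the best factor that can be guaranteed for $n$ agents is $O((\log n)^{-1/6})$. Two existence results show that the impossibility needs both many agents and exact efficiency. Every instance has a Pareto optimal allocation that is $1/(24n^5)$-EFFX. Moreover, for every $\varepsilon\in(0,1]$, every instance has an $\varepsilon/12$-EFFX allocation whose Nash welfare is within a factor $1+\varepsilon$ of the optimum.
\end{abstract}

\section{Introduction}

A basic question in fair division is whether fairness has to be paid for with waste. For indivisible goods and additive valuations, the first answer is encouraging: maximizing the Nash welfare gives an allocation that is Pareto optimal (PO) and envy-free up to one good (EF1) \citep{CKMPSW19}. The stronger criterion of envy-freeness up to any good (EFX) can conflict with Pareto optimality \citep{PR20,MRT26}. When two requirements conflict, one usually hopes to keep one of them and lose only a constant factor in the other.

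We examine this hope when all bundles must have the same size, as in the formation of teams or the assignment of shifts. Deleting an item makes a bundle infeasible here, so \citet{BBV24} proposed to measure envy by exchanges. An allocation is envy-free up to one flip (EFF1) if each instance of envy disappears after some exchange of two items that benefits the envious agent. It is envy-free up to any flip (EFFX) if every such exchange removes the envy.

\citet{MMP25} began the study of approximations of these criteria. They obtained approximate EFFX allocations for several classes of valuations. Turning to efficiency, they proved that every allocation of maximum Nash welfare is PO and $1/2$-EFF1. They also showed that the leximin rule can violate EFFX, even if all agents rank the items alike. This leaves open whether some other efficient rule guarantees a constant approximation of EFFX.

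\subsection{Contribution}

We show that no such rule exists. Throughout, valuations are additive and nonnegative, and efficiency is measured among allocations with equal-sized bundles. Let $\gamma^*(n)$ be the supremum of all $\gamma$ such that every instance with $n$ agents, and any bundle size, has an allocation that is both PO and $\gamma$-EFFX.

\begin{itemize}[leftmargin=*]
\item {\bf No constant factor.} In Section~\ref{sec:neg} we prove our main result, $\gamma^*(n)=O((\log n)^{-1/6})$. Thus the guarantee that is available for EFF1 has no analogue for EFFX, however small a constant one accepts. The instances use a bundle size that is doubly exponential in $n$.

\item {\bf A guarantee that depends only on $n$.} In Section~\ref{sec:exact} we prove that $\gamma^*(n)\ge 1/(24n^5)$. Hence large bundles and extreme values cannot cause the impossibility by themselves.

\item {\bf A guarantee with almost optimal Nash welfare.} In Section~\ref{sec:nash} we show that any fixed loss of efficiency removes the dependence on $n$. For $\varepsilon\in(0,1]$, some $\varepsilon/12$-EFFX allocation has at least a $1/(1+\varepsilon)$ fraction of the maximum Nash welfare.
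\end{itemize}

The two positive results are existence statements, and we make no claim about running time.

Our construction makes essential use of the size constraint. An agent whose bundle is full must give up an item to make room for a new one. What a trade with her yields therefore depends on what the other agents have left for her to hold. We use such agents to make the terms of trade react to the allocation, so that every approximately fair allocation admits a Pareto improvement.

\subsection{Further related work}

Equal-sized bundles were studied by \citet{FGM14} under the maximin objective. Exchange-based notions of envy also appear in \citet{EGL25} and \citet{CRDS26}. The latter paper shows that envy-freeness up to one exchange can be unattainable for non-additive valuations.

Most work on efficiency in this model concerns EF1. \citet{CES25} obtained $1/2$-EF1 and PO allocations. \citet{KM26} obtained EF1 together with fractional Pareto optimality in two special cases, and Cookson, Shah and Verma did so for all nonnegative additive valuations (see \citealp[Section~1.4]{CRDS26}).

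Without size constraints, \citet{PR20} used items of value zero to show that EFX and PO can be incompatible, and \citet{MRT26} showed that the conflict persists with nonzero values. A flip must strictly benefit the envious agent, so she cannot object to an item that is worthless to her. The zero-value example therefore does not carry over to EFFX. Trade-offs between EFX and Nash welfare were established by \citet{CGH19} and \citet{FMP24}, and Theorem~\ref{thm:nash} is in the spirit of these results. The proof of Theorem~\ref{thm:exact} starts from a matching of the kind used by \citet{GKK20} to approximate the Nash welfare.

\section{Preliminaries}

There are $n\ge2$ agents and $kn$ items, where $k\ge 2$. Agent $i$ has a value $v_i(g)\ge0$ for each item $g$, and $v_i(X)=\sum_{g\in X}v_i(g)$. An \emph{allocation} $\mathcal A=(A_1,\dots,A_n)$ is a partition of the items with $|A_i|=k$ for all $i$. We write $g$ for the set $\{g\}$.

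A \emph{Pareto improvement} of $\mathcal A$ is an allocation in which nobody is worse off and somebody is better off. An allocation is PO if it has no Pareto improvement. Its \emph{Nash welfare} is $(\prod_i v_i(A_i))^{1/n}$.

A pair $(a,b)$ with $a\in A_i$ and $b\in A_j$ is a \emph{rational flip} for $i$ if $v_i(b)>v_i(a)$.

\begin{definition}[$\gamma$-EFFX]
Let $\gamma\in[0,1]$. Agent $i$ is $\gamma$-EFFX towards $j$ if $v_i(A_i)\ge v_i(A_j)$, or if every rational flip $(a,b)\in A_i\times A_j$ for $i$ satisfies
\[
v_i\big((A_i\setminus a)\cup b\big)\ \ge\ \gamma\cdot v_i\big((A_j\setminus b)\cup a\big).
\]
An allocation is $\gamma$-EFFX if this holds for all $i$ and $j$. For $\gamma=1$ we simply write EFFX.
\end{definition}

\subsection{Warming-up: Three observations and an example}

The first two parts of the next lemma are used by \citet{MMP25}. The third is the only consequence of fairness that our impossibility proof needs.

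\begin{lemma}\label{lem:basic}
Let $\mathcal A$ be an allocation and let $i,j$ be agents.
\begin{enumerate}[label=(\alph*),noitemsep]
\item If $v_i(A_i)\ge\gamma\, v_i(A_j)$, then $i$ is $\gamma$-EFFX towards $j$.
\item If there is $g\in A_j$ such that $v_i(b)\le v_i(a)$ for all $a\in A_i$ and $b\in A_j\setminus g$, then $i$ is EFFX towards $j$.
\item If $\mathcal A$ is $1/C$-EFFX, $b\in A_j$, and $i$ holds an item that she values less than $b$, then
\begin{equation}\label{eq:fair}
v_i(A_j\setminus b)\le C\,\big(v_i(A_i)+v_i(b)\big).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a rational flip raises the value of $i$ for her own bundle and lowers her value for the other one. For (b), every rational flip has the form $(a,g)$. We have $v_i(A_i\setminus a)\ge v_i(A_j\setminus g)$, since both sets have $k-1$ items, and $v_i(g)>v_i(a)$. Part (c) is clear if $i$ does not envy $j$. Otherwise, apply the definition to a rational flip that contains $b$.
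\end{proof}

If efficiency is required even against fractional allocations, a small example already rules out every approximation.

\begin{example}\label{ex:fpo}
Let $n=k=2$ and $K>3$. Agent 1 values $g_1,\dots,g_4$ at $(K,2,1,0)$, and agent 2 values them at $(K,1,2,0)$. If the holder of $g_1$ also holds $g_2$ or $g_3$, the other agent can flip $g_4$ for that item, which leaves her with $3$ against $K$. So for $\gamma>3/K$, the only $\gamma$-EFFX allocation, up to symmetry, is $A_1=\{g_1,g_4\}$, $A_2=\{g_2,g_3\}$.

Now exchange $g_4$ for $g_2$, and a $1/(K-2)$ fraction of $g_1$ for the same fraction of $g_3$. Agent 2 is indifferent, and agent 1 gains $2-(K-1)/(K-2)>0$.
\end{example}

The fair allocation in Example~\ref{ex:fpo} is nevertheless PO, because $g_1$ cannot be split. By Theorem~\ref{thm:exact}, no family of examples with a bounded number of agents can overcome this difficulty.

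\section{No constant approximation is compatible with Pareto optimality}\label{sec:neg}

\begin{theorem}\label{thm:main}
For every integer $C\ge2$ there is $n_0=2^{O(C^6)}$ with the following property. For every $n\ge n_0$ there are a bundle size $k$ and an additive instance with $n$ agents and $kn$ items in which no allocation is both PO and $1/C$-EFFX. Consequently, $\gamma^*(n)=O((\log n)^{-1/6})$.
\end{theorem}

We first describe the idea. The valuable items, called \emph{posts}, are the nodes of a tree, and deeper posts are worth more. The holder of a post is willing to step down to its parent if she also gets one of two small \emph{personal items}. A sequence of such steps frees a very valuable post. It plays the role of the fractional trade in Example~\ref{ex:fpo}.

Fairness forbids the holders of deep posts to own their personal items. To stop these trades, a PO allocation must therefore block them at a shallow post, for instance by giving its holder both of her personal items. We then try to replace this holder by one from another branch. This releases one personal item and uses up several others.

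Whether the replacement pays off is decided by agents called \emph{brokers}, who exchange personal items for \emph{vouchers}. The vouchers are designed so that a branch with fewer post holders has much cheaper personal items. The blocking agent is an extra post holder of her own branch, so replacing her pays off.

\subsection{The instance}

\paragraph{The tree.}
Let $w=28C^3$ and $D=100C^5$. Let $T$ be a rooted tree whose root has depth $1$ and whose leaves have depth $D$. A node of depth $d<D$ has $3^d$ children if $d\le w$, and two children otherwise. One child of each internal node is designated as its \emph{first child}.

We write $d(s)$ for the depth of a node $s$ and $T(s)$ for the subtree rooted at $s$. Let $\lambda(s)$ be the leaf reached from $s$ by always moving to the first child. Let $L$ be the number of leaves, and put $n_0=L(|T|+2)$. Then $n_0=2^{O(w^2+D)}=2^{O(C^6)}$.

\paragraph{The agents.}
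Each leaf has one \emph{broker}. The other $n-L$ agents are \emph{players}. They are distributed over the leaves so that every leaf has more than $|T|$ players. Let $P(s)$ be the set of players at the leaves of $T(s)$. The \emph{path} of a player runs from the root to her leaf, and \emph{her broker} is the broker of that leaf.

\paragraph{Voucher types.}
For a set $B$ of players and a non-root node $c$, define
\[
\kappa_B(c)=|B\cap P(c)|+\begin{cases}1&\text{if $c$ is a first child,}\\0&\text{otherwise.}\end{cases}
\]
Sort the children of every node by nondecreasing $\kappa_B$, breaking ties in a fixed way. A depth-first traversal then lists the leaves in an order that we call the \emph{$B$-order}.

A \emph{type} is a pair $(B,r)$, where $B$ is a set of players and $1\le r\le L$. It is \emph{accepted} by the brokers of the first $r$ leaves in the $B$-order. Let $\tau$ be the number of types. Give the types distinct indices $1,\dots,\tau$ so that
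\begin{equation}\label{eq:index}
(B',r')\text{ has a smaller index than }(B,r)\text{ if }|B'|>|B|,\text{ or if }B'=B\text{ and }r'<r.
\end{equation}
The type $(\emptyset,L)$ is called \emph{plain}. Every broker accepts it.

\paragraph{The items.}
For a large integer $\ell$, specified below, let
\[
k=\ell^2,\qquad Q=10Cn\ell,\qquad m=Q+n+2\ell(\tau+1),\qquad \delta=\frac{1}{2\ell^2D^{\tau}}.
\]
Table~\ref{tab:values} lists the items and their values. Every node of $T$ is an item, called a \emph{post}. Every player $j$ has two \emph{personal items}, $x_j$ and $e_j$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|l|l}
Item & Copies & Value for player $i$ & Value for the broker of leaf $u$\\\hline
post $s$ & $1$ & see \eqref{eq:posts} & $0$\\
$x_j$ & $1$ & $4$ if $j=i$, else $\delta$ & $0$\\
$e_j$ & $1$ & $2$ if $j=i$, else $\delta$ & $1/\ell^2$ if $j\in P(u)$, else $0$\\
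coin & $Q$ & $1/\ell$ & $1/\ell$\\
voucher $(B,r)$ of index $t$ & $2nm$ & $D^t/\ell^2$ if $i\in B$, else $D^t\delta$ & $1/\ell^2$ if she accepts it, else $0$\\
filler of leaf $u'$ & $k-m$ & $0$ & $1/\ell^2$ if $u'=u$, else $0$\\
dummy & the rest & $0$ & $0$
\end{tabular}
\caption{The items and valuations for the proof of Theorem~\ref{thm:main}.}\label{tab:values}
\end{table}

A leaf $s$ outside the path of player $i$ is a \emph{side post} for $i$ if, for some $d\le w$, the node of depth $d$ on her path has a child $c$ with $s=\lambda(c)$. The largest such $d\le w$ is the \emph{level} of $s$ for $i$. We set
\begin{equation}\label{eq:posts}
v_i(s)=\begin{cases}
d(s)&\text{if $s$ is on the path of $i$,}\\
d+3&\text{if $s$ is a side post of level $d$ for $i$,}\\
1/\ell&\text{otherwise.}
\end{cases}
\end{equation}

Posts, personal items, coins and vouchers are called \emph{special}. They are exactly the items of positive value to the players. With $C$ and $n$ fixed, there are $O(\ell)$ special items, and $m=O(\ell)$. We can therefore choose $\ell\ge D$ so large that $m<k$, there are fewer than $k$ special items, and
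\begin{equation}\label{eq:small}
\text{for each player, all vouchers and all personal items of others are together worth less than $1$.}
\end{equation}
Fewer than $(L+1)k\le nk$ items are not dummies, so we can add dummies until there are $nk$ items. Every player always holds an item of value $0$.

\medskip
For the rest of Section~\ref{sec:neg}, suppose for a contradiction that $\mathcal A$ is PO and $1/C$-EFFX.

\subsection{Consequences of fairness}

Call a player \emph{poor} if she holds no post. Every leaf has a poor player. At most $|T|+L\le 2|T|\le n/2$ agents are not poor players.

\begin{lemma}\label{lem:fair}
The following hold in $\mathcal A$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every broker and every poor player holds a coin.
\item A post that shares a bundle with a personal item has depth at most $w$.
\item A post that shares a bundle with another post has depth at most $49C^5$.
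\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that a broker or a poor player has no coin. Her value is at most $1$ in the first case, and at most $7$ in the second case by \eqref{eq:small}. She also holds an item worth less than a coin. The coins are worth $10Cn$ in total, so some bundle contains coins worth at least $10C$. Applying \eqref{eq:fair} to one of these coins gives $10C-1\le 8C$, which is false.

For (b) and (c), we first bound the values of the poor players. One of them holds coins worth at most $20C$, so her value is at most $20C+7$. Applying \eqref{eq:fair} to her, the coins in any bundle are worth at most $C(20C+8)+1\le25C^2$. Hence every poor player has value at most $25C^2+7\le 27C^2$. By \eqref{eq:fair} again, if a post $s$ shares a bundle with another special item $b$, then
\begin{equation}\label{eq:share}
v_z(s)\le C\,\big(27C^2+v_z(b)\big)\qquad\text{for every poor player }z.
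\end{equation}

(b) Take a poor player $z\in P(s)$. A personal item is worth at most $4\le C^2$, so \eqref{eq:share} gives $d(s)\le 28C^3=w$.

(c) Let distinct posts $s,s'$ share a bundle, with $d(s)\le d(s')$. Every internal node has at least two children, so some leaf of $T(s)$ is outside $T(s')$. A poor player at this leaf values $s$ at $d(s)$ and $s'$ at no more than $w+3$. Thus \eqref{eq:share} gives
\[
d(s)\le C(27C^2+w+3)\le42C^4 .
\]
It follows that every player values $s$ at no more than $42C^4$. Applying \eqref{eq:share} to $s'$ and a poor player in $P(s')$ gives $d(s')\le C(27C^2+42C^4)\le 49C^5$.
\end{proof}

\subsection{Consequences of Pareto optimality}

We describe Pareto improvements by lists of transfers in which every broker receives as many items as she gives. We need not count the items of the players. Indeed, each player ends up with fewer than $k$ special items. The non-special items held by players are worthless to all of them, and can be redistributed to restore the size $k$. If one agent has several roles in a trade, her gains and losses in these roles add up.

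We will use repeatedly that a player values $2\ell$ plain vouchers at no more than $2\ell D^\tau\delta=1/\ell$, which is the value of a coin.

\begin{lemma}\label{lem:po}
The following hold in $\mathcal A$.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every post is held by a player, and it is on her path or is a side post for her.
\item For every type, some player holds at least $2\ell$ vouchers of that type. We fix one such player and call her the \emph{seller} of the type.
\item Every broker holds a voucher of some type $(B,r)$ that she accepts and for which $B$ contains no poor player.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise the holder of some post $s$ values it at no more than $1/\ell$. A poor player in $P(s)$ has a coin by Lemma~\ref{lem:fair}(a). Exchanging this coin for $s$ is a Pareto improvement.

(b) Suppose that a broker holds more than $m$ vouchers. Then she lacks a filler of her leaf, and this filler is worthless to its holder. Give her the filler, and pass one of her vouchers to a player. If the filler came from another broker, give that broker a non-special item from a player. Nobody loses, and the recipient of the voucher gains, which is impossible.

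So every broker holds at most $m$ vouchers. The players therefore hold at least $nm\ge2\ell n$ vouchers of each type, and (b) follows.

(c) Let $h$ be a broker, and let $z_0$ be the seller of the plain type. Suppose that $h$ holds at least $2\ell$ items that are worthless to her. She can give a coin and $2\ell-1$ of these items to $z_0$, in return for $2\ell$ plain vouchers. Then $h$ gains $1/\ell$ and $z_0$ does not lose, which is impossible.

Thus $h$ holds fewer than $2\ell$ worthless items. Of the items that she values, at most $k-m$ are fillers, at most $Q$ are coins, and at most $n$ are personal items. So she holds more than $m-Q-n-2\ell=2\ell\tau$ vouchers that she accepts. At least $2\ell$ of them have the same type $(B,r)$.

Suppose that $B$ contains a poor player $z$. Let $z$ give a coin to $z_0$, let $z_0$ give $2\ell$ plain vouchers to $h$, and let $h$ give $2\ell$ vouchers of type $(B,r)$ to $z$. Neither $z_0$ nor $h$ loses. Since $z\in B$, player $z$ gains at least $2D/\ell-1/\ell>0$. This is a contradiction.
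\end{proof}

Call a post \emph{blocked} if its holder has another post or has both of her own personal items. By Lemma~\ref{lem:fair}, no leaf is blocked. We need two operations.

\paragraph{Buying a personal item.}
Suppose that player $i$ lacks one of her personal items. Its current owner does not lose by exchanging it for any voucher that the broker of $i$ accepts. Indeed, that broker values the voucher at $1/\ell^2$ and the item at no more than $1/\ell^2$. Any other broker values the item at $0$. Any other player values it at $\delta$, which is less than her value for any voucher.

The item $x_i$ is worthless to all brokers, so it can even be bought with an arbitrary voucher.

\paragraph{Cascades.}
Let $s$ be an unblocked post other than the root, and let $i$ be its holder. We define a proper ancestor $\nxt(s)$ of $s$, and a personal item of $i$ called her \emph{compensation}.
\begin{itemize}[noitemsep,leftmargin=*]
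\item If $s$ is on the path of $i$, then $\nxt(s)$ is the parent of $s$. The compensation is a personal item that $i$ lacks.
\item If $s$ is a side post of level $d$ for $i$, then $\nxt(s)$ is the node of depth $d$ on her path. The compensation is $x_i$. She lacks it by Lemma~\ref{lem:fair}(b), since $s$ is a leaf.
\end{itemize}
In both cases, $i$ gains at least $1$ by giving up $s$ for $\nxt(s)$ and her compensation.

A \emph{cascade from $s_1$ to $s^*$} is a sequence of unblocked posts $s_1,\dots,s_p$ with $\nxt(s_q)=s_{q+1}$ for $q<p$ and $\nxt(s_p)=s^*$. The holders of $s_1,\dots,s_p$ are distinct, and $p<D$. To \emph{run} the cascade, we give each of them her next post and her compensation. This uses up $s^*$ and frees $s_1$. It also requires fewer than $D$ vouchers to buy the compensations.

\subsection{Proof of Theorem~\ref{thm:main}}

We derive a contradiction in five steps.

\medskip\noindent\textbf{Step 1:} \textit{The root is blocked.}

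Suppose not. Its holder values it at $1$ and lacks a personal item that she values at $2$ or more. Let a poor player give a coin to the seller of the plain type. The seller supplies one plain voucher, which buys the missing item for the holder of the root. The root goes to the poor player. This is a Pareto improvement.

\medskip
Let $s^*$ be a blocked post of maximum depth, let $\sigma=d(s^*)$, and let $j$ be its holder. All posts strictly below $s^*$ are unblocked. Since $s^*$ is not a leaf, it lies on the path of $j$ by Lemma~\ref{lem:po}(a).

\medskip\noindent\textbf{Step 2:} \textit{Player $j$ holds no other post.}

Suppose that she also holds $s'$. By Lemma~\ref{lem:fair}(c), both of these posts have depth at most $49C^5$. In particular they are internal nodes, and together they are worth at most $98C^5\le D-1$ to her.

Let $s_1$ be the node of depth $D-1$ on her path. Only leaves can be side posts, so following parents from $s_1$ gives a cascade to $s^*$. Run it with plain vouchers. Player $j$ takes $s_1$ and gives $s'$ to the seller of the plain type. The seller values $s'$ at $1/\ell$ or more, so neither she nor $j$ loses. The holders in the cascade gain, a contradiction.

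\medskip
Hence $j$ holds both $x_j$ and $e_j$, and $\sigma\le w$ by Lemma~\ref{lem:fair}(b). By Lemma~\ref{lem:po}(c), her broker holds a voucher $g$ of an accepted type $(B,r)$, where $B$ contains no poor player.

For every child $c$ of $s^*$, the leaf $\lambda(c)$ is either the leaf of $j$ or a side post of level at least $\sigma$ for her. So $v_j(\lambda(c))\ge\sigma+3$. Whenever a cascade from $\lambda(c)$ to $s^*$ is run, we can therefore make the following transfers, which we call the \emph{exit of $j$}:
\begin{quote}
Player $j$ gives up $s^*$ and $e_j$, and takes $\lambda(c)$. Her broker takes $e_j$ and releases $g$.
\end{quote}
In the exit, $j$ gains at least $(\sigma+3)-(\sigma+2)=1$, and her broker is indifferent.

\medskip\noindent\textbf{Step 3:} \textit{If $c$ is a child of $s^*$, then no player in $P(s^*)\setminus P(c)$ holds $\lambda(c)$.}

For such a player $i$, the leaf $\lambda(c)$ is a side post of level exactly $\sigma$. So $\lambda(c)$ alone is a cascade to $s^*$, with compensation $x_i$. Run it, let $j$ exit, and buy $x_i$ with $g$. This is a Pareto improvement.

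\medskip\noindent\textbf{Step 4:} \textit{Counting the post holders in the branches of $s^*$.}

The subtrees rooted at the children of $s^*$ all have the same number $\nu$ of nodes. We claim that, for every child $c$ of $s^*$,
\begin{equation}\label{eq:native}
\text{all posts in $T(c)$ are held by players in $P(c)$, except possibly $\lambda(c)$ if $c$ is the first child.}
\end{equation}
Indeed, suppose that a player $i\notin P(c)$ holds $s\in T(c)$. Then $s$ is a side post for her, so $s=\lambda(c')$ for a node $c'$ whose parent is on her path. That parent is outside $T(c)$, so $c'$ is either $c$ or a proper ancestor of $c$. Step 3 excludes $c'=c$. In the remaining case, the sequence of first children that starts at $c'$ passes through $c$. Thus $c$ is the first child and $s=\lambda(c)$, which proves \eqref{eq:native}.

Let $c_j$ be the child of $s^*$ with $j\in P(c_j)$. Let $J$ consist of $j$ and the players in $P(c_j)$ who hold a post in $T(c_j)$. The posts in $T(c_j)$ are unblocked, so their holders are distinct and differ from $j$. By \eqref{eq:native}, we have $|J|\ge\nu$ if $c_j$ is the first child, and $|J|=\nu+1$ otherwise. Therefore
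\begin{equation}\label{eq:heavy}
J\subseteq B\quad\Longrightarrow\quad \kappa_B(c_j)\ge\nu+1 .
\end{equation}

Next, suppose that $c$ is a child of $s^*$ and a player in $P(c)$ holds a post outside $T(c)$. By Lemma~\ref{lem:po}(a) and Step 3, there are only two possibilities. The post is one of the $\sigma$ nodes from the root to $s^*$, or it is $\lambda(c')$ for a child $c'$ of a proper ancestor of $s^*$. This list of posts does not depend on $c$, and its length is at most
\[
\sigma+\sum_{d=1}^{\sigma-1}3^d\ \le\ 3^\sigma-2 .
\]
But $s^*$ has $3^\sigma-1$ children other than its first child. So one of these, say $c^*$, is such that no player in $P(c^*)$ holds a post outside $T(c^*)$. In particular $c^*\ne c_j$. At most $\nu$ players in $P(c^*)$ hold a post, and $B$ contains no poor player, so
\begin{equation}\label{eq:light}
\kappa_B(c^*)\le\nu .
\end{equation}

\noindent\textbf{Step 5:} \textit{The final trade.}

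By \eqref{eq:native}, all posts in $T(c^*)$ are held by players in $P(c^*)$. For its holder, $\lambda(c^*)$ is either her own leaf or a side post of level at least $\sigma$. So $\nxt(\lambda(c^*))$ is either $s^*$ or an internal node of $T(c^*)$. Following parents from there, we obtain a cascade from $\lambda(c^*)$ to $s^*$ whose holders all belong to $P(c^*)$.

Run this cascade and let $j$ exit. It remains to obtain fewer than $D$ vouchers that are accepted by the brokers of all leaves in $T(c^*)$. We have the voucher $g$ to offer in return.

\smallskip\noindent\textbf{Case 1:} $J\subseteq B$.
By \eqref{eq:heavy} and \eqref{eq:light}, all leaves of $T(c^*)$ precede the leaf of $j$ in the $B$-order. The leaf of $j$ is among the first $r$ leaves, because her broker accepts $g$. Hence $r\ge2$, and the type $(B,r-1)$ is accepted at every leaf of $T(c^*)$.

This type has the same set $B$ as $g$, and a smaller index by \eqref{eq:index}. So its seller values $g$ at least as much as $D$ vouchers of this type. She supplies the vouchers in return for $g$, which completes a Pareto improvement.

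\smallskip\noindent\textbf{Case 2:} There is a player $i\in J\setminus B$.
The type $(B\cup\{i\},L)$ is accepted by all brokers, and it has a smaller index than $(B,r)$ by \eqref{eq:index}. Let $z$ be its seller.
\begin{itemize}[leftmargin=*]
\item If $z\neq i$, then $z$ belongs to both of $B$ and $B\cup\{i\}$, or to neither. So she values $g$ at least as much as $D$ vouchers of the new type, and we conclude as in Case 1.
\item If $z=i=j$, then $j$ supplies the vouchers herself and takes $g$. By \eqref{eq:small}, the vouchers cost her less than she gains in the exit.
\item If $z=i\ne j$, then $i$ holds an unblocked post, so she lacks a personal item. Here we do not need the cascade or the exit. She buys that item with one of her vouchers of type $(B\cup\{i\},L)$, and she gains by \eqref{eq:small}.
\end{itemize}

In every case $\mathcal A$ has a Pareto improvement. This contradiction proves the first statement of Theorem~\ref{thm:main}. For the second, take the largest $C$ for which $n_0\le n$. \qed

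\section{Approximation guarantees}\label{sec:pos}

We now show that Theorem~\ref{thm:main} needs both a growing number of agents and exact efficiency.

\subsection{Exact Pareto optimality}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Every additive instance with $n$ agents has an allocation that is PO and $1/(24n^5)$-EFFX.
\end{theorem}

The plan is to give each agent a lower bound on her value, which we call her floor. The allocations that meet all floors form a family that is closed under Pareto improvements. We choose the floors so that any agent who can be strongly envied meets hers with a single item.

\begin{proof}
\textbf{Prices.} Let $\mu_i$ be the total value to $i$ of the items in positions $2n,3n,\dots,kn$ of her ranking. The items in positions $2n$ and later are together worth at most $n\mu_i$ to her. Fix $\eta>0$ such that $12n^5\eta$ is smaller than every positive item value.

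Choose distinct items $h_1,\dots,h_n$ that maximize $\prod_i(v_i(h_i)+\mu_i+\eta)$, and let $H$ be the set of these items. After taking logarithms, this is an assignment problem. Duality gives numbers $y_i>0$ and prices $p(g)\ge1$ such that
\[
v_i(g)+\mu_i+\eta\le y_i\,p(g)\qquad\text{for all $i$ and $g$},
\]
with equality for $g=h_i$, and with $p(g)=1$ for $g\notin H$. Extend $p$ additively, and write $p_i=p(h_i)$ and $u_i=v_i/y_i$.

Some item lies outside $H$, so $\mu_i+\eta\le y_i$. The items outside $H$ are together worth at most $(2n-1)(y_i-\mu_i)+n\mu_i\le2ny_i$ to $i$. Therefore, for every set $X$ of items,
\begin{equation}\label{eq:prices}
u_i(X)\le p(X\cap H)+2n,\qquad\text{and}\qquad u_i(h_i)\ge p_i-1 .
\end{equation}

\textbf{Floors.} Let $\Delta=4n^2$ and $S=n^2\Delta$. Number the agents so that $p_1\le\dots\le p_n$, and put $p_0=0$. Let $t\ge0$ be the first index with $p_{t+1}-p_t>2S$, or let $t=n$ if there is none. Call agent $i$ and item $h_i$ \emph{low} if $i\le t$, and \emph{high} otherwise. Low prices are at most $2nS$, and high prices exceed $2S$.

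For a low agent $i$, define $\theta_i=u_i(h_i)+\mu_i/y_i$. For a high agent $i$, start with $\theta_i=u_i(h_i)$. While some $g\in H$ has $u_i(g)\in[\theta_i-\Delta,\theta_i)$, replace $\theta_i$ by $u_i(g)$. This stops after at most $n-1$ replacements. By \eqref{eq:prices},
\begin{equation}\label{eq:floors}
\theta_i-2n\ge p_i-3n\ \text{ for low }i,\qquad \theta_i-2n\ge p_i-n\Delta\ \text{ for all }i .
\end{equation}

Let $\mathcal F$ be the family of allocations with $u_i(A_i)\ge\theta_i$ for all $i$. It is nonempty. To see this, give $h_i$ to each agent $i$ and run Round-Robin on the other items. In round $q$, each agent gets one of her $(q+1)n$ best items, so agent $i$ collects at least $\mu_i$ in addition to $h_i$.

\textbf{The structure of $\mathcal F$.} Let $\mathcal A\in\mathcal F$ and $\pi_i=p(A_i\cap H)$. By \eqref{eq:prices} we have $\pi_i\ge\theta_i-2n$. Since $\sum_i\pi_i=\sum_ip_i$, inequality \eqref{eq:floors} gives
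\begin{equation}\label{eq:upper}
\pi_i\le p_i+S\qquad\text{for all }i .
\end{equation}
So no low agent holds a high item. By the first part of \eqref{eq:floors}, the low items held by high agents then have total price at most $3n^2$.

Now let $j$ be high. The items of $A_j$ that are not high contribute at most $3n^2+2n\le\Delta$ to $u_j(A_j)$, whereas $\theta_j>2S-n\Delta>\Delta$. So every high agent holds a high item, and by counting she holds exactly one. Call it $g_j$. We have $u_j(g_j)\ge\theta_j-\Delta$, and the choice of $\theta_j$ then gives $u_j(g_j)\ge\theta_j$.

\textbf{The allocation.} Choose $\mathcal A\in\mathcal F$ so that $(v_1(A_1),\dots,v_n(A_n))$ is lexicographically largest. Any Pareto improvement would also lie in $\mathcal F$, so $\mathcal A$ is PO. Consider two agents $i\ne j$.

\smallskip\noindent\textbf{Case 1:} \textit{$j$ is high and $i<j$.}
Suppose that $i$ has a rational flip $(a,b)$ with $b\in A_j\setminus g_j$. Performing it keeps the allocation in $\mathcal F$, because $j$ keeps $g_j$. It also increases the value vector lexicographically, which is impossible. By Lemma~\ref{lem:basic}(b), $i$ is EFFX towards $j$.

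\smallskip\noindent\textbf{Case 2:} \textit{$j$ is low or $j<i$.}
Then $p_j\le\max\{2nS,p_i\}\le2nSp_i$. By \eqref{eq:prices} and \eqref{eq:upper},
\[
u_i(A_j)\le p_j+S+2n\le3nSp_i=12n^5p_i .
\]
If $v_i(h_i)+\mu_i=0$, then $y_ip_i=\eta$. So $v_i(A_j)\le12n^5\eta$, which forces $v_i(A_j)=0$.

Otherwise we have $u_i(A_i)\ge\theta_i\ge p_i/2$. For low $i$, this holds because $v_i(h_i)+\mu_i\ge\eta$. For high $i$, it follows from \eqref{eq:floors} and $p_i>2S$. Lemma~\ref{lem:basic}(a) completes the proof.
\end{proof}

\subsection{Almost optimal Nash welfare}\label{sec:nash}

If a small loss of efficiency is allowed, the number of agents no longer matters. The idea is to maximize the Nash welfare after slightly inflating the value of the best item in each bundle. A strongly envied agent then has no use for her other items. The proof is in Appendix~\ref{app:nash}.

\begin{theorem}\label{thm:nash}
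For every $\varepsilon\in(0,1]$, every additive instance has an $\varepsilon/12$-EFFX allocation whose Nash welfare is at least $1/(1+\varepsilon)$ times the maximum.
\end{theorem}

In particular, for $C\ge12$, the instances of Theorem~\ref{thm:main} do have $1/C$-EFFX allocations. Some of these are within a factor $1+12/C$ of the maximum Nash welfare, yet all of them are Pareto dominated.

\section{Conclusions}

Under equal-sized bundles and additive valuations, Pareto optimality is compatible with a constant approximation of EFF1, but with no constant approximation of EFFX. For unrestricted bundle size, we have shown that
\[
\frac1{24n^5}\ \le\ \gamma^*(n)\ \le\ O\big((\log n)^{-1/6}\big).
\]
These bounds are far apart, and we have not determined the true rate of decay.

Two further questions arise from the construction. First, it uses very large bundles and exact ties in the values of the brokers. We do not know whether a constant factor is possible for each fixed $k$, or for generic valuations. Second, the brokers depend on the size constraint, so our proof does not apply to EFX in the unconstrained additive model. It would be interesting to know whether a similar construction exists there when all values are positive.

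\appendix

\section{Missing proof from Section~\ref{sec:pos}}\label{app:nash}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Let $K=(1+\varepsilon)/\varepsilon$. Choose $\eta>0$ such that $(K+4)\eta$ is smaller than every positive item value, and define the monotone functions
\[
f_i(X)=\max\Big\{v_i(X),\ (1+\varepsilon)\max_{g\in X}v_i(g),\ \eta\Big\}.
\]
Whenever $v_i(X)>0$, we have $v_i(X)\le f_i(X)\le(1+\varepsilon)v_i(X)$.

Consider the allocations that maximize $\prod_if_i(A_i)$. If the maximum Nash welfare is positive and $\eta$ is small enough, each of them gives every agent a positive value. Each of them then has the required Nash welfare. If the maximum is zero, the welfare bound is trivial. So it suffices to find a maximizer that is $\varepsilon/12$-EFFX.

Fix a maximizer $\mathcal X$ and let $\omega_i=f_i(X_i)$. Call an item $g$ \emph{large for $i$} if $v_i(g)>K\omega_i$. Such an item belongs to $X_j$ for some $j\neq i$. Exchanging it for any item of $i$ multiplies the factor of $i$ by more than $K$, so
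\begin{equation}\label{eq:anchor}
f_j(X_j\setminus g)<\omega_j/K .
\end{equation}
If $\omega_j=v_j(X_j)$, then \eqref{eq:anchor} gives $v_j(g)>(1-1/K)\omega_j=\omega_j/(1+\varepsilon)$, contrary to the definition of $f_j$. By \eqref{eq:anchor}, the maximum that defines $\omega_j$ is not attained by $\eta$ or by another item either. Hence $\omega_j=(1+\varepsilon)v_j(g)$. We call $g$ the \emph{anchor} of $j$. By \eqref{eq:anchor}, she strictly prefers it to all her other items, so she has at most one anchor.

Draw an arc $i\to j$ if $j$ has an anchor that is large for $i$. This graph is acyclic, since passing the anchors backwards along a cycle would increase the product. Number the agents so that $i\to j$ implies $i<j$.

Consider the allocations in which every agent keeps her anchor, if she has one, and $f_i(A_i)\ge\omega_i$ for all $i$. All of them are maximizers, with $f_i(A_i)=\omega_i$, so the argument above applies to each of them. Among them, choose $\mathcal A$ with $(v_1(A_1),\dots,v_n(A_n))$ lexicographically largest. Let $i\neq j$.

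\smallskip\noindent\textbf{Case 1:} \textit{There is an arc $i\to j$.}
Let $a$ be an item of $A_i$ that $i$ values least. It is not her anchor, since $k\ge2$. Suppose that $i$ prefers to $a$ some item $b\in A_j$ other than the anchor of $j$. Flipping $a$ and $b$ decreases neither $f_i$ nor $f_j$, and it increases the value vector lexicographically. This is impossible, so $i$ is EFFX towards $j$ by Lemma~\ref{lem:basic}(b).

\smallskip\noindent\textbf{Case 2:} \textit{There is no arc $i\to j$.}
Then $i$ values every item of $A_j$ at no more than $K\omega_i$. Sort $A_j$ by nonincreasing $v_i$, and split it into consecutive pairs, with possibly one item left over. Let $j$ keep the leftover item and her preferred item from each pair. Give the other items to $i$, in exchange for equally many of her own.

Agent $j$ keeps a best item and at least half of her value, so her factor remains at least $\omega_j/2$. Agent $i$ receives a value of at least $(v_i(A_j)-K\omega_i)/2$. By maximality of the product, this is at most $2\omega_i$. Thus $v_i(A_j)\le(K+4)\omega_i$.

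If $v_i(A_i)=0$, then $\omega_i=\eta$, and hence $v_i(A_j)=0$. Otherwise,
\[
v_i(A_j)\le(K+4)(1+\varepsilon)\,v_i(A_i)=\frac{(1+5\varepsilon)(1+\varepsilon)}{\varepsilon}\,v_i(A_i)\le\frac{12}{\varepsilon}\,v_i(A_i),
\]
and Lemma~\ref{lem:basic}(a) applies.
\end{proof}

\end{document}
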